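# On the Exponential Convergence Rates Achievable by Ordinal Comparisons With a Fixed Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ordinal comparison by sample means converges exponentially fast for light-tailed outputs, but no fixed-budget procedure does so for all heavy-tailed outputs. This note locates the boundary. For i.i.d. replications of finitely many designs, any class of output distributions, and any notion of a good design, we give a necessary and sufficient condition for a prescribed distribution-dependent error exponent to be achievable. For positive exponents, and outputs that are integer valued or have a density of bounded variation, the condition is simple: distributions whose relative entropy balls, with the exponents as radii, share a point must share a good design. This simple condition is not sufficient for general bounded densities. For means of nonnegative outputs, a local uniform integrability condition replaces the finite moment generating function. It is always sufficient for exponential convergence, and it is necessary for families with dense means that are integer valued or have $L^p$ densities, $p>1$.**

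***Index Terms*—Error exponents, heavy tails, large deviations, ordinal optimization, stochastic simulation.**

## I. Introduction

Ordinal optimization [11] exploits the fact that the probability of selecting a wrong design can decay exponentially in the number of replications [3]. Fu and Jin [9] showed that, for sample means, this rate is tied to a finite moment generating function. They also showed that truncating heavy-tailed outputs restores the rate, provided the truncation constant is large enough for the unknown distributions. Such a constant can be computed from known moment bounds [10]. Without prior information, the rate is lost: a fixed-budget procedure that is consistent for all outputs with some finite moment of order above one converges subexponentially at certain heavy-tailed instances [14]. These results concern particular classes of distributions. They leave open which prior information suffices for exponential convergence, and which rates it then permits.

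We study these questions in the following setting. Each replication produces a vector in $\mathbb R^d$ containing the outputs of all $m$ designs, which may be dependent. The replications are i.i.d. with an unknown law $P$. This law belongs to a given set $\mathcal P$, the *model*, whose members we call *instances*. Each instance has a nonempty set $G(P)\subseteq\{1,\ldots,m\}$ of *good* designs. These may be the designs that minimize the mean or another performance measure, or those within a tolerance of the minimum.

A *procedure* selects a design $I_n$ as a Borel function of $n$ replications. Call $e:\mathcal P\to[0,\infty]$ *achievable* if one procedure satisfies, for every $P\in\mathcal P$,

$$P^n(I_n\notin G(P))\to0,\qquad \liminf_{n\to\infty}-\frac1n\log P^n(I_n\notin G(P))\ge e(P).\tag{1}$$

We say that *exponential convergence is possible* if some everywhere positive $e$ is achievable. Randomization does not help, since replacing a randomized selection by its most probable value multiplies the error probability by at most $m$.

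The closest earlier results come from hypothesis testing. On finite alphabets, achievable exponents follow from the method of types [13], [17]. On general spaces, exponents have been studied when one error probability is controlled uniformly [1], [20], [21], and bounds obtained from pairs of laws can fail to be attainable for worst-case exponents [18]. Criteria for consistency, with no rate, appear in [5], [8], and [16]. Ram and Ramdas [19] introduced a regularized relative entropy, which Degenne and Serré [4] identified as the Stein exponent of a composite null hypothesis. We know of no earlier characterization of (1), in which every instance has its own exponent, beyond finite alphabets.

First, we characterize the achievable $e$ for every model, using a version of this regularized entropy (Theorem 2.1). We then replace it by ordinary relative entropy for models with mildly regular densities (Theorem 2.2). Under stronger regularity, which includes all integer-valued outputs, the condition involves only finitely many instances at a time (Theorem 2.3). An example shows that some such regularity is needed. Finally, we return to means (Theorem 2.4). It turns out that exponential convergence is possible over a nonparametric family containing all lognormal, gamma, Weibull, and finite-mean Pareto laws, but not over mixtures of two lognormals.

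## II. Main Results

Write $D(R\|P)$ for relative entropy. A *kernel* of order $k$ is a bounded Borel function $h$ of $k$ replications. Let $R^kh$ be its integral under the product law $R^k$, and let $U_n(h)$ be its average over all ordered $k$-tuples of distinct replications among the first $n$. We use two standard inequalities:

$$R^kh\le kD(R\|P)+\log P^ke^h,\tag{2}$$

$$P^n(U_n(h)\ge a)\le\left(e^{-a}P^ke^h\right)^{\lfloor n/k\rfloor}.\tag{3}$$

The first follows from Jensen's inequality. The second follows from Jensen's inequality on writing $U_n(h)$ as an average of means over disjoint blocks [12].

We begin with a form of the large deviation upper bound for $U$-statistics [7], with a proof for completeness.

*Lemma 2.1:* Let $0\le c<\infty$, let $h_j$ be kernels of orders $k_j$, and let $a_j\in\mathbb R$, $j\ge1$. Suppose that every $R$ with $D(R\|P)\le c$ satisfies $R^{k_j}h_j>a_j$ for some $j$. Then, for some $K$,

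$$\limsup_{n\to\infty}\frac1n\log P^n\big(U_n(h_j)\le a_j\text{ for all }j\le K\big)\le-c.$$

The left side can be made strictly negative even if $c=0$.

*Proof:* If $c=0$, choose $j$ with $P^{k_j}h_j>a_j$, and apply (3) to a small negative multiple of $h_j$.

Let $c>0$ and $B=\{R:D(R\|P)\le c\}$. The densities of the laws in $B$ form a closed, convex, uniformly integrable subset of $L^1(P)$, so $B$ is compact for setwise convergence.

Given a kernel $h$ of order $k$ and $\varepsilon>0$, put $\lambda=(k(c+1)+\log2)/\varepsilon$. Choose a kernel $h'$, constant on products of the cells of a finite partition, with $P^ke^{\lambda|h-h'|}\le2$. By (2) and (3),

$$\sup_{R\in B}R^k|h-h'|\le\varepsilon,\qquad P^n\big(U_n(|h-h'|)\ge\varepsilon\big)=O(e^{-(c+1)n}).\tag{4}$$

In particular, $R\mapsto R^kh$ is continuous on $B$, being a uniform limit of continuous functions. By compactness, there are $K$ and $\varepsilon>0$ with

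$$\max_{j\le K}\,(R^{k_j}h_j-a_j)>3\varepsilon,\qquad R\in B.$$

Choose $h_1',\ldots,h_K'$ as in (4), on a common partition with $s$ cells. Let $R_n$ give each cell its empirical frequency and be proportional to $P$ within each cell. The method of types [6, Sec. 2.1] gives $P^n(R_n\notin B)\le(n+1)^se^{-nc}$. Also, $U_n(h_j')-R_n^{k_j}h_j'=O(1/n)$ uniformly in the sample. Hence, for large $n$, outside an event of probability $e^{-nc+o(n)}$, we have $R_n\in B$ and

$$U_n(h_j)\ge R_n^{k_j}h_j-3\varepsilon,\qquad j\le K.$$

The right side exceeds $a_j$ for some $j\le K$. ■

For a family $\mathcal K$ of kernels and a nonempty set $F$ of laws, define

$$D_{\mathcal K}(R\|F)=\sup_{h\in\mathcal K}\frac1k\Big(R^kh-\log\sup_{P\in F}P^ke^h\Big),$$

where $k$ is the order of $h$. When $\mathcal K$ contains all kernels, this is the regularized entropy of [19], written with bounded functions. It increases when $\mathcal K$ grows or $F$ shrinks. By (2),

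$$D_{\mathcal K}(R\|F)\le D(R\|P),\qquad P\in F.\tag{5}$$

A *piece* is a triple $(F,J,c)$ consisting of a nonempty set of laws, a nonempty set of designs, and a *level* $c\in[0,\infty)$. It *serves* an instance $P$ if $P\in F$ and $J\subseteq G(P)$. A family of pieces is *compatible at $R$* if some design belongs to $J$ for every piece with $D_{\mathcal K}(R\|F)\le c$.

*Theorem 2.1:* Let $\mathcal P$ and $G$ be arbitrary.

i) A function $e$ is achievable if and only if there are a countable family $\mathcal K$ and a countable family of pieces such that

- (A) every instance $P$ is served by some piece, and the levels of the pieces serving it have supremum at least $e(P)$;
- (B) the pieces are compatible at every law $R$.

ii) Exponential convergence is possible if and only if there are a countable family $\mathcal K$ and countably many pieces with positive levels that serve all instances and are compatible at every *instance*.

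iii) If all instances have densities with respect to one $\sigma$-finite measure, then i) and ii) also hold with $\mathcal K$ fixed to be the family of all kernels.

*Remark:* Suppose that each instance has just one good design. Then ii) asks that the instances with good design $i$ split into countably many sets $F$, each satisfying

$$\inf\{D_{\mathcal K}(Q\|F):Q\in\mathcal P,\ G(Q)\ne\{i\}\}>0.$$

The proof uses the device, from [2] and [5], of giving priority to earlier sets in a list. Its strong converse step and its use of separability have counterparts in [4].

*Proof:* We first prove sufficiency. Number the pieces $(F_l,J_l,c_l)$. A *witness* against piece $l$ is a pair $(h,a)$, with $h$ a kernel of some order $k$, such that

$$\sup_{P\in F_l}P^ke^h\le1,\qquad a>c_l.$$

The witness *excludes* the laws $R$ with $R^kh>ka$.

If $D_{\mathcal K}(R\|F_l)>c_l$, then $R$ is excluded by a witness $(h-\gamma,a)$ with $h\in\mathcal K$ and $\gamma,a$ rational. Thus, for countable $\mathcal K$, countably many witnesses exclude all such $R$. In case iii), only laws with a density will be used below. These form a separable metric space under total variation, in which each witness excludes an open set. So countably many witnesses again suffice. List them for each $l$.

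Call the $j$th witness against piece $l$ *active* at time $n$ if

$$ka\lfloor n/k\rfloor\ge nc_l+j+\sqrt n.$$

Since $a>c_l$, each witness is active for all large $n$. *Reject* piece $l$ if $U_n(h)>ka$ for one of its active witnesses. Summing (3) over $j$ gives

$$P^n(\text{piece }l\text{ is rejected})\le e^{-nc_l-\sqrt n},\qquad P\in F_l.\tag{6}$$

Let $l_1<l_2<\cdots$ be the pieces that are not rejected. Select the smallest design in the smallest nonempty set of the form $J_{l_1}\cap\cdots\cap J_{l_t}$. If all pieces are rejected, select design 1.

Fix an instance $P$, and let $c=0$ or $0<c<e(P)$. By (A), some piece $l$ with $c_l\ge c$ serves $P$. Consider any $\Lambda\subseteq\{1,\ldots,l\}$ with $\bigcap_{\lambda\in\Lambda}J_\lambda=\emptyset$. By (B), every $R$ with $D(R\|P)\le c$ is excluded by a listed witness against some piece in $\Lambda$. Apply Lemma 2.1 to these witnesses, noting that any finite number of them are eventually active. The probability that no piece in $\Lambda$ is rejected is then exponentially small, and at most $e^{-nc+o(n)}$.

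There are finitely many such $\Lambda$. Outside these events and the event in (6), the unrejected pieces up to $l$ include $l$ and have a common design. Hence $I_n\in J_l\subseteq G(P)$, which proves (1). For ii), take $c=0$. Compatibility is then used only at $R=P$, and (6) is exponentially small because $c_l>0$.

We turn to necessity. Let $I_n$ satisfy (1). For each nonempty $J$, integer $N$, and rationals $0<c<c'$, form the piece of level $c$ with

$$F=\{P\in\mathcal P:G(P)=J,\ P^n(I_n\notin J)\le e^{-nc'}\text{ for all }n\ge N\}.$$

Form also the pieces of level 0 obtained by replacing $e^{-nc'}$ with $1/(2m)$, and discard empty sets. These pieces satisfy (A).

For $h$ of order $k\le n$, let $h^{(n)}$ be the kernel of order $n$ obtained by summing $h$ over $\lfloor n/k\rfloor$ consecutive disjoint blocks. Let $\mathcal K$ be the smallest family that contains all rational multiples of the kernels $\mathbf 1(I_n\notin J)$ and is closed under three operations: subtracting a rational constant, taking the maximum of two kernels of equal order, and $h\mapsto h^{(n)}$. This family is countable.

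Fix any law $R$. Some design $i$ satisfies $R^n(I_n=i)\ge1/m$ for infinitely many $n$. To prove (B), we show that $D_{\mathcal K}(R\|F)>c$ for every piece with $i\notin J$. Consider only those $n\ge N$ for which $R^n(I_n=i)\ge 1/m$. The event $E=\{I_n\notin J\}$ then has $R^n(E)\ge1/m$.

For a piece of level 0, the kernel $\mathbf 1_E$ gives

$$nD_{\mathcal K}(R\|F)\ge\frac1m-\frac{\exp(1)-1}{2m}>0.$$

For a piece of positive level, suppose that $\delta=D_{\mathcal K}(R\|F)<c'$. Choose $h\in\mathcal K$, of some order $k$, with $\sup_FP^ke^h\le1$ and with $u=R^kh/k\le\delta$ as close to $\delta$ as we wish. The kernel

$$g=\max\big(h^{(n)},\,nc'\mathbf 1_E\big)$$

lies in $\mathcal K$, and $P^ne^g\le3$ for $P\in F$. By the law of large numbers, $R^n|h^{(n)}-nu|=o(n)$. Therefore

$$n\delta+\log3\ge R^ng\ge nu+\frac{n(c'-u)}m-o(n).$$

Letting $n\to\infty$ and then $u\to\delta$ gives $\delta\ge c'$, a contradiction. Hence $\delta\ge c'>c$, and (B) holds.

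If $e$ is everywhere positive, the pieces of positive level serve all instances, which gives ii). Enlarging $\mathcal K$ preserves compatibility, which gives iii). ■

The quantity $D_{\mathcal K}$ involves arbitrarily many replications at once. The next result removes this feature. Regard laws as measures on the compact space $[-\infty,\infty]^d$. Let $\bar F$ be the weak closure of $F$ there, and put

$$D(R\|\bar F)=\min_{\bar P\in\bar F}D(R\|\bar P).$$

The minimum exists by compactness and lower semicontinuity.

Call $F$ *locally uniformly integrable* if its members have densities, with respect to a locally finite measure, that are uniformly integrable on each bounded set. Call a model *regular* if it is a countable union of such sets. Every model on $\mathbb Z^d$ is regular. So is every model in which each instance has a Lebesgue density $f$ in $L^p$ for some $p>1$, as the sets $\{\int f^{1+1/r}\le r\}$, $r=1,2,\ldots$, show.

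*Theorem 2.2:* Replace $D_{\mathcal K}(R\|F)$ by $D(R\|\bar F)$ in the definition of compatibility. The resulting conditions in Theorem 2.1 i) and ii) are sufficient for every model, and necessary for every regular model.

*Proof:* Fix a countable dense set of continuous functions on $[-\infty,\infty]^d$. Let $\mathcal K_0$ consist of the kernels

$$h(x_1,\ldots,x_k)=\min_{t\le s}\sum_{u=1}^kf_t(x_u)$$

with $f_1,\ldots,f_s$ in this set. For sufficiency, it is enough to show that $D_{\mathcal K_0}(R\|F)\ge D(R\|\bar F)$.

Let $c<D(R\|\bar F)$. Relative entropy is the supremum of $Rf-\log\bar Pe^f$ over continuous $f$ [6, Lemma 6.2.13]. So each $\bar P\in\bar F$ has an $f$ in our set with $\bar Pe^f<1$ and $Rf>c$. By compactness, finitely many functions $f_1,\ldots,f_s$ suffice for all $\bar P$. The corresponding $h$ satisfies $P^ke^h\le1$ on $F$. By the law of large numbers, $R^kh/k\to\min_tRf_t>c$, as required.

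For necessity, intersect the sets $F$ given by Theorem 2.1 with the locally uniformly integrable sets that cover $\mathcal P$. This preserves (A) and compatibility. It remains to show that $D_{\mathcal K}(R\|F)\le D(R\|\bar F)$ when $F$ is locally uniformly integrable.

Let $P_j\in F$ converge weakly to $\bar P$, and let $\chi:\mathbb R^d\to[0,1]$ be continuous with compact support. The measures $(\chi P_j)^k$ converge weakly to $(\chi\bar P)^k$ and have uniformly integrable densities. By the Dunford–Pettis theorem, they converge on all bounded Borel functions. Letting $\chi\uparrow1$ gives, for every kernel $h$,

$$\int_{(\mathbb R^d)^k}e^h\,d\bar P^k\le\sup_{P\in F}P^ke^h.$$

Inequality (2) remains valid for the restriction of $\bar P$ to $\mathbb R^d$. Hence $D_{\mathcal K}(R\|F)\le D(R\|\bar P)$. ■

For many models, the pieces can be eliminated altogether. Call $F$ *locally precompact* if every sequence in $F$ has a subsequence that converges in total variation on each bounded set. Every set of laws on $\mathbb Z^d$ has this property. So does the set of densities with variation at most $r$, by the compact embedding of $BV$ in $L^1_{\rm loc}$.

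*Theorem 2.3:* If $e$ is achievable, then for every law $R$,

$$\text{some design is good for all }P\in\mathcal P\text{ with }D(R\|P)<e(P).\tag{7}$$

Conversely, suppose that $e$ is everywhere positive and that (7) holds for every $R$.

i) If $\mathcal P$ is a countable union of locally precompact sets, then $e$ is achievable. This covers all models of integer-valued outputs and all models of densities of bounded variation.

ii) If $\mathcal P$, $G$, and $e$ are Borel for the weak topology, then for every prior on $\mathcal P$, the function $e$ is achievable on a submodel of prior probability one.

*Remark:* Condition (7) says that

$$e(P)\le\inf\{D(R\|P):\sigma(R)\notin G(P)\}$$

for some map $\sigma$ from laws to designs. Part i) requires no measurability of $\sigma$, $G$, or $e$. When good designs are unique, (7) only asks that the balls around two instances with different good designs be disjoint. The familiar two-point bound is then the only restriction on the rates.

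*Proof:* Let $e$ be achievable, and fix $R$. If $D(R\|P)<e(P)$, then (A) and (5) give a piece that serves $P$ and has $D_{\mathcal K}(R\|F)\le c$. The design provided by (B) is therefore good for $P$, which proves (7).

i) Write $\mathcal P=\bigcup_r\mathcal P_r$ with each $\mathcal P_r$ locally precompact. For rationals $0<c<c'$, use the pieces $(F,J,c)$ with

$$F=\{P\in\mathcal P_r:G(P)=J,\ e(P)>c'\}.$$

They satisfy (A). Suppose that they are not compatible at $R$ in the sense of Theorem 2.2. Then there are finitely many pieces, indexed by $\lambda$, with $\bigcap_\lambda J_\lambda=\emptyset$, and laws $\bar P_\lambda\in\bar F_\lambda$ with $D(R\|\bar P_\lambda)\le c_\lambda$.

By local precompactness, there are $P_{\lambda,j}\in F_\lambda$ that converge to $\bar P_\lambda$ in total variation on bounded sets. Choose $\eta\in(0,1)$ with $c_\lambda-\log(1-\eta)<c_\lambda'$ for all $\lambda$. Taking densities with respect to a common measure, let $A_{\lambda,j}\subseteq\mathbb R^d$ be the set on which

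$$dP_{\lambda,j}\ge(1-\eta)\,d\bar P_\lambda.$$

For bounded $C$,

$$\eta\,\bar P_\lambda(C\setminus A_{\lambda,j})\le(\bar P_\lambda-P_{\lambda,j})(C\setminus A_{\lambda,j})\to0.$$

Since $R\ll\bar P_\lambda$ and $R(\mathbb R^d)=1$, the sets $A_j=\bigcap_\lambda A_{\lambda,j}$ satisfy $R(A_j)\to1$.

Put $R_j=R(\cdot\mid A_j)$. Dominated convergence gives $D(R_j\|\bar P_\lambda)\to D(R\|\bar P_\lambda)$. Thus, for large $j$ and every $\lambda$,

$$D(R_j\|P_{\lambda,j})\le D(R_j\|\bar P_\lambda)-\log(1-\eta)<c_\lambda'<e(P_{\lambda,j}).$$

The instances $P_{\lambda,j}$ have no common good design, contradicting (7) at $R_j$. Theorem 2.2 now applies.

ii) For each $J$ and rational $c>0$, inner regularity gives countably many compact subsets $F$ of $\{P:G(P)=J,\ e(P)>c\}$ that exhaust it up to a null set. Delete all these null sets from the model. The pieces $(F,J,c)$ satisfy (A) on what remains. Since $\bar F=F$, compatibility follows directly from (7). ■

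Condition (7) is not sufficient in general, even for comparing a mean with a constant.

*Example:* Let design 2 have the constant output 3, and let the design with the smaller mean be the good one. For $k\ge1$, put $C_k=[2^{k+2},2^{k+2}+1)$. The possible laws of design 1 are of two kinds.

For a sequence $s=(s_1,s_2,\ldots)$ of positive integers, $P_s$ spreads mass $6/7$ uniformly on $[0,1)$. For each $k$, it spreads mass $8^{-k}$ uniformly on the points of $C_k$ whose $s_k$th binary digit after the point is zero. For a finite string $\tau=(s_1,\ldots,s_{k-1})$, let

$$Q_\tau=(1-2^{-k})\,P_s\big(\cdot\mid[0,2^{k+2})\big)+2^{-k}\,\mathrm{Unif}(C_k).$$

All densities are at most one. Each $P_s$ has mean below 2, and each $Q_\tau$ has mean above 4, so the sample mean gives a consistent procedure.

A law $R\ll P_s$ vanishes on half of $C_k$, which forces $D(R\|Q_\tau)>2^{-k-1}$. Hence (7) holds with $e(P_s)=1$ and $e(Q_\tau)=2^{-k-1}$.

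Nevertheless, exponential convergence is impossible. Otherwise, by Theorem 2.2, countably many sets $F$ would cover the laws $P_s$, each with $\inf_\tau D(Q_\tau\|\bar F)>0$. By Baire's theorem, for one of these sets, $\{s:P_s\in F\}$ is dense among the sequences extending some string $\tau_0$.

Take any extension $\tau$ of $\tau_0$, of length $k-1$. For every $r$, the set $F$ contains some $P_s$ with $s$ beginning with $(\tau,r)$. Let $\bar P$ be a limit point of these laws as $r\to\infty$. It agrees with them below $2^{k+2}$, and it is uniform on $C_k$ with mass $8^{-k}$. With $\pi_k=1-\sum_{j\ge k}8^{-j}$,

$$D(Q_\tau\|\bar P)=(1-2^{-k})\log\frac{1-2^{-k}}{\pi_k}+2^{-k}\log4^k.$$

This tends to zero as $k\to\infty$, a contradiction.

We now return to the problem of [9]. Let $\mathcal F$ be a family of laws on $[0,\infty)$ with finite means. Each of the $m\ge2$ outputs $X_1,\ldots,X_m$ has a law in $\mathcal F$, and the good designs are those of minimum mean. Consider the following condition.

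(T) For every $\varepsilon>0$, the family $\mathcal F$ is a countable union of sets $F$, each having constants $M<\infty$ and $c>0$ such that

$$E_Q(X-M)^+\le\varepsilon\quad\text{for all }Q\in\mathcal F\text{ with }D(Q\|\bar F)\le c.$$

Thus, one truncation constant must work for all members of $\mathcal F$ that are close to $\bar F$ in relative entropy.

*Theorem 2.4:*

i) If (T) holds, then exponential convergence is possible over all joint laws with marginals in $\mathcal F$.

ii) Suppose that $\mathcal F$ is regular and that its means are dense in $(0,\infty)$. If exponential convergence is possible for independent outputs with laws in $\mathcal F$, then (T) holds.

*Proof:* We use Pinsker's inequality in the form

$$|E_Q(X\wedge M)-E_{\bar P}(X\wedge M)|\le M\sqrt{D(Q\|\bar P)/2}.\tag{8}$$

i) Take a rational $\varepsilon>0$, a set $F$ from (T) with constants $M_F$ and $c_F$, a positive integer $M\ge M_F$, a set $J$ of designs, and $i\in J$. Let $F'$ consist of the instances whose $i$th marginal lies in $F$ and that satisfy

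$$E(X_j\wedge M)\ge E(X_i\wedge M)+4\varepsilon,\qquad j\notin J.\tag{9}$$

Use the pieces $(F',J,\min\{c_F,2\varepsilon^2/M^2\})$. Every instance $P$ is served by one of them: take $J=G(P)$, then $\varepsilon$ small, then $M$ large.

Suppose that an instance $Q$ and a law $\bar P\in\overline{F'}$ have $D(Q\|\bar P)$ at most the level of the piece. The law $\bar P$ satisfies (9), and its $i$th marginal lies in $\bar F$. Relative entropy decreases on passing to marginals. So (T) and (8) give, for $j\notin J$,

$$E_QX_i\le E_{\bar P}(X_i\wedge M)+2\varepsilon\le E_{\bar P}(X_j\wedge M)-2\varepsilon\le E_QX_j-\varepsilon.$$

Hence $G(Q)\subseteq J$. The pieces are therefore compatible at every instance, and Theorem 2.2 applies.

ii) Let $\Theta$ be a countable set of means of laws in $\mathcal F$ that is dense in $(0,\infty)$. For $\theta\in\Theta$, generate designs $2,\ldots,m$ internally from a fixed law in $\mathcal F$ with mean $\theta$. This gives an exponentially convergent randomized procedure for deciding between $EX<\theta$ and $EX>\theta$ on $\mathcal F$.

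By Theorem 2.2, the laws with mean below $\theta$ are covered by countably many sets $F$, with levels $c_F>0$, such that

$$Q\in\mathcal F,\quad D(Q\|\bar F)\le c_F\quad\Longrightarrow\quad E_QX\le\theta.$$

Given $\varepsilon>0$ and a positive integer $M$, put

$$F_M=\{P\in F:E_P(X\wedge M)\ge\theta-\varepsilon/2\}.$$

If $Q\in\mathcal F$ and $D(Q\|\bar F_M)\le\min\{c_F,\varepsilon^2/(2M^2)\}$, then (8) gives $E_Q(X\wedge M)\ge\theta-\varepsilon$. Thus $E_Q(X-M)^+\le\varepsilon$. Finally, these sets cover $\mathcal F$: given $P$, take $\theta\in(E_PX,E_PX+\varepsilon/2)$ and then $M$ large. ■

Three families illustrate the condition.

*1) Light tails.* For the laws with a finite moment generating function near zero, use $F=\{P:E_Pe^{\lambda X}\le2\}$ with rational $\lambda>0$. By (2), $D(Q\|\bar F)\le c$ implies $E_Q(X-M)^+\le(c+2e^{-\lambda M})/\lambda$. So (T) holds, in agreement with [9].

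*2) Increasing generalized failure rate* [15]. Consider the continuous laws with finite mean for which $y\mapsto\log P(X>e^y)$ is concave. They include all lognormal, gamma, Weibull, and finite-mean Pareto laws. Because the mean is finite, each such law belongs to a set

$$F=\{P:P(X>x_2)\le a,\ P(X\ge x_1)\ge b\}$$

with rational $0<x_1<x_2$, $\alpha>1$, and $a<(x_1/x_2)^\alpha b$. The two constraints pass to weak limits. If $Q\in\mathcal F$ and $D(Q\|\bar F)$ is small enough, Pinsker's inequality gives $Q(X>x_2)<(x_1/x_2)^\alpha Q(X>x_1)$. Concavity then gives $Q(X>x)\le(x_2/x)^\alpha$ for $x\ge x_2$. Thus (T) holds, with no moment bound or truncation constant known in advance.

*3) Mixtures of two lognormals.* Let $P$ be lognormal with $\mathrm{Var}(\log X)=v$, let $P_t$ be the law of $tX$, and put $Q_t=(1-1/t)P+P_t/t$ for $t>1$. By convexity,

$$D(Q_t\|P)\le\frac{(\log t)^2}{2vt}\to0\qquad(t\to\infty),$$

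whereas $E_{Q_t}(X-M)^+\ge E_P(X-M/t)^+\to E_PX$ for every $M$. So (T) fails, and exponential convergence is impossible for this family.

The procedure behind these results resembles the search for a truncation constant proposed in [9]. Candidate descriptions of the instance are listed in advance, each is checked using bounded statistics, and the earliest survivors determine the selection. For regular models, truncation loses nothing. The dense set in the proof of Theorem 2.2 can be chosen to consist of functions of truncated outputs, and the activation of any witness can be delayed. Hence every achievable $e$ remains achievable from outputs truncated to $[-M_n,M_n]$, for any prescribed $M_n\to\infty$.

The results are asymptotic, and we make no claim that the procedure is computationally efficient. The exact exponents concern procedures that observe every design in every replication. The criteria for a *positive* exponent also apply when a fixed total budget is allocated adaptively, because a budget of $n$ can be simulated from $n$ complete replications, which in turn cost $mn$. We have not determined the exact exponents under adaptive allocation.
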